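# On the measurement densities that admit the Gaussian rate of nonlinear recovery in generative models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a unit vector in the range of an $L$-Lipschitz generator $G:\mathcal B^k(r)\to\mathbb R^d$ from single index measurements. The measurement entries are i.i.d. with a known density $p$ of finite variance. The link is unknown, and is only required to produce a fixed amount of dependence between response and index. Wei, Yang and Wang (2019) obtained the sample bound $\mathcal O(k\varepsilon^{-2}\log(Lr/\varepsilon))$ when $p$ has a subgaussian score, under moment and derivative conditions on the link. We show that in our larger model this bound is attainable for all generators **if and only if $1/p$ is locally integrable** in the interior of the convex hull of the support. Sufficiency needs neither a score function nor any moment of the response. We also find the sharp rate across the threshold. If $p$ is bounded, has $2+a$ moments and has a single interior zero, of order $a$, then the optimal factor $\varepsilon^{-2}$ persists for $a<1$, becomes $\varepsilon^{-2}\log(1/\varepsilon)$ at $a=1$, and becomes $\varepsilon^{-1-a}$ for $a>1$. The upper bounds are information-theoretic. They rest on a Stein identity that reweights at most five coordinates at a time.

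## 1. Introduction

Let $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$ follow the single index model
$$y=f(\langle\mathbf x,\beta\rangle,\xi),\qquad \beta=G(\theta^*),\quad\|\beta\|_2=1.\tag{1}$$
The generator $G$ is known, the measurable link $f$ is unknown, and the noise $\xi$ is independent of $\mathbf x$. The entries of $\mathbf x$ are i.i.d. with a known density $p$. Throughout, $p$ has finite variance, and we normalize it to mean zero and variance one. The task is to recover $\beta$ up to sign from $m$ independent copies of $(\mathbf x,y)$.

Wei, Yang and Wang (2019) correlate a truncated response with the score $-p'/p$. They reach error $\varepsilon$ with $\mathcal O(k\varepsilon^{-2}\log(Lr/\varepsilon))$ samples, as for Gaussian measurements. They assume that the score is subgaussian, that $y$ has more than four moments, and that $\mathbb Ef'\ne0$ or $\mathbb Ef''\ne0$.

The assumption on the score already excludes uniform and exponential entries. Some assumption is needed, since with Rademacher entries $\beta$ need not be identifiable (Ai et al., 2014). We determine exactly which densities admit the bound.

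### 1.1. Related works

Recovery under generative priors was analyzed by Bora et al. (2017). Lower bounds for linear measurements are due to Liu and Scarlett (2020a) and Kamath et al. (2020). Unknown links with Gaussian measurements are treated by Plan and Vershynin (2016) and, with generative priors, by Liu and Scarlett (2020b).

For non-Gaussian i.i.d. entries, the guarantees for linear estimators contain a term that does not decay with $m$ (Ai et al., 2014; Goldstein and Wei, 2019). Score-based estimators, which go back to Stoker (1986), remove this term when $p$ is differentiable and its score has enough moments (Yang et al., 2017; Wei et al., 2019; Fan et al., 2023). These works give sufficient conditions on $p$. We know of no earlier necessary and sufficient condition for the dimension-free bound.

The closest methodological precedent is inverse density weighting, which changes the whole design into a convenient one (Ruud, 1986; Newey and Ruud, 2005; Yuan et al., 2023). It gives root-$m$ rates in fixed dimension, but the variance of a product of $d$ weights typically grows exponentially in $d$. Avoiding this loss is the main difficulty here.

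It is known that thin regions of a design can slow estimation (Khan and Tamer, 2010). Local integrability of $1/p$ also appears in Hamza's (1975) criterion for closability of one-dimensional Dirichlet forms, and our hard links come from the same variational problem. We turn tests into an estimator in the manner of Le Cam (1973) and Birgé (1983), using medians of means as in Lugosi and Mendelson (2020).

### 1.2. Our contributions

The following results concern links whose dependence coefficient, defined in (2), is at least a fixed $\lambda>0$. Lower bounds hold for sufficiently small $\lambda$ and $\varepsilon$.

- We prove that the bound $\mathcal O(k\varepsilon^{-2}\log(Lr/\varepsilon))$ is attainable for all Lipschitz generators and all $\lambda$ exactly when $1/p$ is locally integrable in the interior of the convex hull of the support. Otherwise the rate $\varepsilon^{-2}$ fails already for $d=2$.
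- Under the same condition we obtain $\mathcal O(kn\varepsilon^{-2}\log(2d))$ for $n$-layer ReLU generators.
- We show that no finite-variance density improves the Lipschitz bound in the worst case over generators, even by its logarithm. For bounded densities with one interior power-type zero and enough moments, we determine the sample complexity up to constants.

### 1.3. Notations

We write $\mathcal B^k(r)$ for the Euclidean ball of radius $r$, $|I|$ for Lebesgue measure, and $T=\langle\mathbf x,\beta\rangle$. We set $1/0=\infty$. For unit vectors, let
$$\operatorname{dist}(b,b')=\sqrt{1-\langle b,b'\rangle^2}=\|bb^T-b'b'^T\|_F/\sqrt2 .$$
This pseudometric satisfies $\operatorname{dist}(b,b')\le\min_\pm\|b\pm b'\|_2\le\sqrt2\operatorname{dist}(b,b')$. Constants $c,C>0$ may change between lines. They depend only on $p$ and $\lambda$ unless indicated otherwise.

## 2. Model definitions

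### 2.1. Dependence between response and index

We measure the strength of the link by the coefficient of Blum, Kiefer and Rosenblatt (1961):
$$\rho=\sup_{s,z\in\mathbb R}\big|\operatorname{Cov}(\mathbf 1\{y\le s\},\mathbf 1\{T\le z\})\big|.\tag{2}$$

**Assumption 2.1.** *For a given $\lambda\in(0,1/4]$, we have $\rho\ge\lambda$.*

If $\rho=0$, then $y$ is independent of $\mathbf x$. Thus every informative model has $\rho>0$, including those with first or second order links. For the first order class of Wei et al. (2019), the inclusion is uniform in $d$ and $\beta$.

**Proposition 2.1.** *Suppose $p$ is absolutely continuous with a subgaussian score, and let $S(\mathbf x)=(-p'(x_j)/p(x_j))_j$. Then $p$ is positive everywhere. If moreover $\|y\|_{L_4}\le\sigma$ and $|\mathbb E[y\langle S(\mathbf x),\beta\rangle]|\ge\lambda_0>0$, then $\rho$ is at least a positive constant depending only on $p,\sigma,\lambda_0$.*

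The last expectation equals $\mathbb Ef'$ whenever Stein's identity applies.

Let $m^*(G,\lambda,\varepsilon)$ be the least $m$ for which some estimator has $\operatorname{dist}(\hat\beta,\beta)\le\varepsilon$ with probability at least $3/4$ in every model (1) satisfying Assumption 2.1. The estimator may use $p,G,\lambda,\varepsilon$. Let $\mathcal M(k,Lr,\lambda,\varepsilon)$ be the supremum of $m^*$ over all $d$ and all $L$-Lipschitz maps $G:\mathcal B^k(r)\to\mathbb R^d$.

### 2.2. Resistance of a density

Let $F$ be the distribution function of $p$. The interval $J=\{0<F<1\}$ is the interior of the convex hull of the support. Define the relatively closed set
$$\mathcal Z=\{t\in J:\ 1/p\text{ is not integrable on any neighborhood of }t\}.$$

For a compact interval $I\subset J$, the integral $\int_I1/p$ is the resistance of a wire with conductivity $p$. We use a trimmed and a smoothed version:
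$$\overline R_I(\delta)=\inf_{|\Omega|\le\delta}\int_{I\setminus\Omega}\frac1p,\qquad \underline R_I(h)=\int_I\frac1{p_h},\qquad p_h(t)=\mathbb E[X^2p(t-hUX)].$$
Here $X\sim p$ and $U\sim\mathrm{Unif}[0,1]$ are independent.

## 3. Main results on upper bounds

Define the complexity $H$ of a generator as follows:

- $H=k\log(2+Lr/\varepsilon)$ if $G$ is $L$-Lipschitz on $\mathcal B^k(r)$;
- $H=kn\log(2d)$ if $G$ is a bias-free $n$-layer ReLU network on $\mathbb R^k$ of width at most $d$;
- $H=k$ if $G$ is linear on $\mathbb R^k$.

**Theorem 3.1.** *Suppose $|\mathcal Z|=0$ and Assumption 2.1 holds. There are a compact interval $I\subset J$ and constants $c,C$, depending only on $p$ and $\lambda$, with the following property. For each generator above, $\varepsilon\in(0,1]$ and $\alpha\in(0,1/2]$, there is an estimator satisfying $\operatorname{dist}(\hat\beta,\beta)\le\varepsilon$ with probability at least $1-\alpha$ whenever*
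$$m\ge C\,\overline R_I(c\varepsilon)\,\frac{H+\log(1/\alpha)}{\varepsilon^2}.$$
*If $\mathcal Z=\emptyset$, then $\overline R_I(c\varepsilon)\le\int_I1/p<\infty$.*

**Remark 3.1.** The condition $\mathcal Z=\emptyset$ holds for every density that is continuous and positive on $J$, including all log-concave densities. It also allows densities that are not bounded below on any interval. An example is $1/p\propto1+\sum_j2^{-j}|t-t_j|^{-1/2}$ on a bounded interval, with $(t_j)$ dense.

**Remark 3.2.** The estimator searches over a net and is not claimed to be efficient. The constants come partly from compactness arguments and are not explicit.

## 4. Main results on optimality

The lower bound needs no assumption on $\mathcal Z$. Let $\mathrm{Id}$ denote the identity generator on $\mathbb R^2$.

**Theorem 4.1.** *Let $I=[u,v]\subset J$ with $u<v$, and let $\lambda\le F(u)(1-F(v))/4$. There is $\varepsilon_0=\varepsilon_0(p,I)>0$ such that, for $\varepsilon\le\varepsilon_0$ and $Lr\ge100\varepsilon$,*
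$$\mathcal M(k,Lr,\lambda,\varepsilon)\ge\underline R_I(3\varepsilon)\frac{k\log(Lr/\varepsilon)}{18\,\varepsilon^2},\qquad m^*(\mathrm{Id},\lambda,\varepsilon)\ge\frac{\underline R_I(3\varepsilon)}{9\,\varepsilon^2}.$$
*Both bounds hold even for smooth, bounded, nondecreasing links with additive standard Gaussian noise. Moreover, $\liminf_{h\to0}\underline R_I(h)\ge\int_I1/p$.*

Together, the two theorems identify the densities that admit the Gaussian rate.

**Theorem 4.2.** *For a density $p$ of mean zero and variance one, the following are equivalent.*

1. *The function $1/p$ is locally integrable on $J$.*
2. *For every $\lambda$ there is $C$ such that $\mathcal M(k,Lr,\lambda,\varepsilon)\le Ck\varepsilon^{-2}\log(Lr/\varepsilon)$ for all $k$, all $\varepsilon\le1$ and all $Lr\ge100\varepsilon$.*
3. *For every $\lambda$, $\liminf_{\varepsilon\to0}\varepsilon^2m^*(\mathrm{Id},\lambda,\varepsilon)<\infty$.*

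For a power-type zero, the bounds match on both sides of the threshold.

**Theorem 4.3.** *Let $a>0$ and $t_0\in J$. Suppose that $p$ is bounded, $\mathbb E|X|^{2+a}<\infty$, $p(t)\asymp|t-t_0|^a$ near $t_0$, and $p$ is bounded away from zero on compact subsets of $J\setminus\{t_0\}$. For each sufficiently small $\lambda$, all sufficiently small $\varepsilon$ and all $Lr\ge100\varepsilon$,*
$$\mathcal M(k,Lr,\lambda,\varepsilon)\asymp k\log\frac{Lr}\varepsilon\times\begin{cases}\varepsilon^{-2},&a<1,\\ \varepsilon^{-2}\log(1/\varepsilon),&a=1,\\ \varepsilon^{-1-a},&a>1,\end{cases}$$
*with constants depending only on $p$ and $\lambda$.*

**Remark 4.1.** For an integer $j\ge1$, the density $p(t)\propto t^{2j}e^{-(2j+1)t^2/2}$ is analytic and subgaussian, and its score has $2j$ moments. Its rate is nevertheless $\varepsilon^{-2j-1}$. This is consistent with score-based bounds, whose constants involve $1/|\mathbb Ef'|$. A link that rises only where $p$ is small can have $\rho$ of constant order while $\mathbb Ef'$ is tiny.

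**Remark 4.2.** If $p$ has a subgaussian score, the hard instances for $\mathcal M$ can be taken inside the first order class of Wei et al. (2019); see the end of Section 5.2. The sample bound of their Theorem 3.1 is therefore sharp for each such $p$ of finite variance. These instances have $d$ at least $(Lr/6\varepsilon)^k$.

## 5. Proofs of main results

### 5.1. Proof of Theorem 3.1

For candidates $b,b'$ at distance $\Delta$, we construct statistics whose means nearly vanish when $\beta\approx b$. When $\beta\approx b'$, one of the means has size at least $c\Delta$. The variances will not depend on $d$.

**Step 1: replacing a few coordinates.** Put $\eta=\lambda/200$. Since $|\mathcal Z|=0$, we have $p>0$ a.e. on $J$. Choose two smooth probability densities within total variation distance $\eta$ of $p$:

- $q_1$, compactly supported in $J\setminus\mathcal Z$;
- $q_0$, positive exactly on the interior $I^\circ$ of a compact interval $I\subset J$, with $\operatorname{supp}q_1\subset I^\circ$.

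Then $\int(q_1^2+q_1'^2)/p<\infty$.

Let $A$ be a set of at most five indices, with a distinguished element $o$. Let $\mathbb P_A$ be the product law with $x_o\sim q_0$, $x_j\sim q_1$ for $j\in A\setminus\{o\}$, and $x_j\sim p$ otherwise. It is within total variation distance $5\eta$ of the law of $\mathbf x$, and $\mathbb E_A\langle v,\mathbf x\rangle^2\le C\|v\|_2^2$ for all $v$. Let $\kappa_A$ be the density of $T$ under $\mathbb P_A$.

Write $[v]_h=(\sum_j\min(v_j^2,h^2))^{1/2}$, which is 1-Lipschitz in $v$. Call $i$ a *pivot* of $\beta$ if $[\beta]_{|\beta_i|}\ge1/4$. A pivot can be located from an approximation of $\beta$.

**Lemma 5.1.** *For each unit vector $b$ there is a probability distribution $\pi_b$ on the indices with the following property. If $\|\beta-b\|_2\le\delta\le1/5$, then the pivots of $\beta$ have $\pi_b$-mass at least $1-8\delta^2$.*

*Proof.* Order the entries of $b$ by decreasing modulus, and take the shortest initial segment whose squares sum to at least $1/2$. Let $\pi_b(i)\propto b_i^2$ on this segment. By minimality, every $i$ in it has $[b]_{|b_i|}^2\ge1/2$. If also $|\beta_i|\ge|b_i|/2$, then
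$$[\beta]_{|\beta_i|}\ge\tfrac12[\beta]_{|b_i|}\ge\tfrac12(2^{-1/2}-\delta)\ge\tfrac14 .$$
The other indices satisfy $b_i^2\le4(b_i-\beta_i)^2$, so their mass is at most $8\delta^2$. ∎

Replacing a single pivot makes the law of $T$ uniformly smooth, however rough $p$ is.

**Lemma 5.2.** *Suppose $A$ contains a pivot of $\beta$. Then $\|\kappa_A\|_{C^2}\le C$. For every unit $b'$ and $\phi\in C_c^\infty(\mathbb R)$, the signed measure $\mathbb E_A[\phi(\langle b',\mathbf x\rangle)\mathbf 1\{T\in\cdot\}]$ has a density $\nu_A$ with $\|\nu_A\|_{C^2}+\|\nu_A'\|_1\le C_\phi$. Moreover,*
$$\|\nu_A'-(\phi\kappa_A)'\|_1\le C_\phi\|\beta-b'\|_2^{1/4}.\tag{3}$$

*Proof.* The characteristic functions of $p,q_0,q_1$ have modulus at most $e^{-c\min(t^2,1)}$. This follows from Taylor expansion near zero, strict inequality away from zero, and the Riemann–Lebesgue lemma. Those of $q_0,q_1$ also decay faster than any power. Hence, for a pivot $i\in A$,
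$$|\mathbb E_Ae^{\mathrm i\langle v,\mathbf x\rangle}|\le C(1+|v_i|)^{-4}e^{-c[v]_1^2}\le C(1+|v_i|)^{-4}(1+[v]_1)^{-4}.$$

Take $v=t\beta+sb'$, $h=|\beta_i|$ and $\tau=\min(|t|,1/h)$. Then $[t\beta]_1\ge\tau[\beta]_h\ge\tau/4$. Therefore $|v_i|\ge h|t|-|s|$ and $[v]_1\ge\tau/4-|s|$, which give
$$(1+|v_i|)(1+[v]_1)(1+|s|)^2\ge(1+h|t|)(1+\tau/4)\ge1+|t|/4 .$$
The characteristic function at $v$ is thus bounded by $C(1+|s|)^8(1+|t|)^{-4}$. Setting $s=0$ and inverting gives the $C^2$ bound for $\kappa_A$. Integrating first against $|\hat\phi(s)|$ gives it for $\nu_A$.

The $L_1$ bounds follow from an interpolation inequality. If $\|u''\|_\infty\le K$ and $\int(1+t^2)|u|\le K$, then
$$\|u'\|_1\le CK^{3/4}\|u\|_1^{1/4}.\tag{4}$$
To see this, let $u_j=\int_j^{j+2}|u|$ for $j\in\mathbb Z$. A difference quotient with step $\ell\le1$ gives $\int_j^{j+1}|u'|\le2u_j/\ell+K\ell$. At $\ell=\sqrt{u_j/K}$ this bound equals $3\sqrt{Ku_j}$. Cauchy–Schwarz on $|j|\le N$ and on $|j|>N$ gives
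$$\sum_j\sqrt{u_j}\le C\sqrt{N\|u\|_1}+C\sqrt{K/N}.$$
Choosing $N=\lceil(K/\|u\|_1)^{1/2}\rceil$ proves (4).

Apply (4) to $\nu_A$ and to $\nu_A-\phi\kappa_A$. The latter has $L_1$ norm at most $\mathbb E_A|\phi(\langle b',\mathbf x\rangle)-\phi(T)|\le C_\phi\|\beta-b'\|_2$. ∎

Although $q_1$ may have gaps, the coordinate $o$ fills them if its coefficient is nearly the largest.

**Lemma 5.3.** *There is $c_0>0$ with the following property. If $A$ contains a pivot of $\beta$ and $|\beta_o|\ge\|\beta\|_\infty-c_0$, then $\kappa_A(t)\ge c_0$ whenever $\eta\le\mathbb P_A(T\le t)\le1-\eta$.*

*Proof.* Otherwise take counterexamples $(\beta^n,A_n,t_n)$ for $c_0=1/n$. After relabeling and passing to a subsequence, $o=1$, the set $A_n$ is a fixed initial segment, and the remaining entries decrease in modulus. Pad the vectors with zeros. We may also assume that $\beta_j^n\to\gamma_j$ for every $j$ and, by tightness, that $t_n\to t$. Then $|\gamma_1|\ge|\gamma_j|$ for all $j$.

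The indices converge in law to
$$T_\infty=\sum_j\gamma_jx_j+\sigma Z,\qquad\sigma^2=1-\sum_j\gamma_j^2,$$
where $Z$ is an independent standard Gaussian. Indeed, let $N_n\to\infty$ so slowly that $\sum_{j\le N_n}(\beta_j^n-\gamma_j)^2\to0$. The sum of the first $N_n$ terms converges in $L_2$. The remaining coefficients tend to zero uniformly, so Lindeberg's theorem applies to them.

By Lemma 5.2, a subsequence of the densities converges locally uniformly to the continuous density $\kappa$ of $T_\infty$. Hence $\kappa(t)=0$ and $\eta\le\mathbb P(T_\infty\le t)\le1-\eta$. This is a contradiction once we show that $\{\kappa>0\}$ is an interval.

That is clear if $\sigma>0$. If $\sigma=0$, then $\gamma_1\ne0$, and with $Y=\sum_{j\ge2}\gamma_jx_j$ we have
$$\{\kappa>0\}=\gamma_1I^\circ+\operatorname{supp}Y .$$
Put $\ell=|\gamma_1|\operatorname{diam}(\operatorname{supp}q_1)<|\gamma_1||I|$. For $j\ge2$, the support of $\gamma_jx_j$ is an interval or has diameter at most $\ell$. So any two of its points are joined within it by a chain with steps at most $\ell$. The same holds for the Minkowski sum $\Sigma_N$ of these supports over $2\le j\le N$.

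For $N\ge5$ the sets $\Sigma_N$ increase, because $0\in\operatorname{supp}p$. Their union $\Sigma$ therefore has the chain property too. Its closure is $\operatorname{supp}Y$, since the independent tails of the series tend to zero. Thus $\{\kappa>0\}=\gamma_1I^\circ+\Sigma$ is an interval. ∎

**Step 2: finitely many test functions detect every link.**

**Lemma 5.4.** *Given $K,c_0,\lambda>0$, there are a finite set $\Phi\subset C_c^\infty(\mathbb R)$ and $c_1>0$ such that*
$$\max_{\phi\in\Phi}\Big|\int g\,(\phi\kappa)'\Big|\ge c_1$$
*whenever the following hold:*

- *$\kappa$ is a probability density with $\|\kappa\|_{C^2}\le K$ and $\int t^2\kappa\le K$;*
- *$\kappa\ge c_0$ on an interval $Q$ with $\int_Q\kappa\ge1-\lambda/8$;*
- *$g:\mathbb R\to[0,1]$ is measurable, and $|\operatorname{Cov}_\kappa(g,\mathbf 1_{(-\infty,z]})|\ge\lambda/4$ for some $z$.*

*Proof.* Choose a sequence $(\phi_l)$ in $C_c^\infty$ such that every function in $C_c^1$ is a $C^1$ limit of members with a common compact support. If the lemma fails, there are $(\kappa_n,Q_n,g_n,z_n)$ as above with $|\int g_n(\phi_l\kappa_n)'|<1/n$ for all $l\le n$.

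The second moment bound keeps $Q_n$ and $z_n$ bounded. Along a subsequence they converge, $\kappa_n\to\kappa$ in $C^1_{\rm loc}$ and in $L_1$, and $g_n\to g$ weak-\* in $L_\infty$. The limit satisfies the last two hypotheses, and $\int g(\phi\kappa)'=0$ for all $\phi\in C_c^1$.

Taking $\phi=\chi/\kappa$ with $\chi\in C_c^\infty(Q^\circ)$ shows that $g$ is a.e. constant on $Q$. Subtracting this constant from $g$ bounds the covariance by $\int_{Q^c}\kappa\le\lambda/8$, a contradiction. ∎

Fix $\Phi$ and $c_1$ using the bounds on $\kappa_A$ from Step 1. From now on, $C$ absorbs $\max_{\phi\in\Phi}C_\phi$.

**Step 3: a pairwise Stein identity.** Fix unit vectors $b,b'$ with $\Delta=\operatorname{dist}(b,b')>0$. Put $(v\wedge b)_{jl}=v_jb_l-v_lb_j$, so that $\sum_{j<l}(v\wedge b)_{jl}^2=\|v\|_2^2-\langle v,b\rangle^2$. Define
$$w=(b'\wedge b)/\Delta,\qquad D_{jl}=b_l\partial_j-b_j\partial_l .$$
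Then $\sum_{j<l}w_{jl}^2=1$ and $D_{jl}\langle v,\mathbf x\rangle=(v\wedge b)_{jl}$. In particular, $D_{jl}$ annihilates functions of $\langle b,\mathbf x\rangle$.

Let $o$ maximize $|b'_o|$. Write $q_A$ and $p_A$ for the densities of $(x_j)_{j\in A}$ under $\mathbb P_A$ and under the original law. For a set $B\ni o$ of at most three indices, put $A(j,l)=B\cup\{j,l\}$ and
$$\psi_{B,\phi}(\mathbf x)=-\sum_{j<l}w_{jl}\,\frac{D_{jl}\big[\phi(\langle b',\mathbf x\rangle)\,q_{A(j,l)}(\mathbf x)\big]}{p_{A(j,l)}(\mathbf x)} .$$

If $B$ contains a pivot of $\beta$, then for every bounded measurable $g$,
$$\mathbb E[g(T)\psi_{B,\phi}]=-\sum_{j<l}w_{jl}(\beta\wedge b)_{jl}\int g\,\nu_{A(j,l)}'.\tag{5}$$
To prove this, first take $g\in C_c^\infty$. In each term $p_A$ cancels, and integration by parts in $x_j,x_l$ gives $w_{jl}(\beta\wedge b)_{jl}\int g'\nu_A$. A second integration by parts gives (5). Both sides of (5) integrate $g$ against finite signed measures, so the identity extends to bounded measurable $g$.

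**Lemma 5.5.** *For $\phi\in\Phi$, we have $\mathbb E[\psi_{B,\phi}^2\mid x_o]^{1/2}\le C\omega$, where $\omega=\mathbf 1_I(x_o)/p(x_o)$.*

*Proof.* Let $W_j=q_1(x_j)/p(x_j)$ and $V_j=q_1'(x_j)/p(x_j)$, with $q_0$ in place of $q_1$ when $j=o$. For $j\ne o$ these variables are square integrable, with $\mathbb EW_j=1$ and $\mathbb EV_j=0$. Also $|W_o|+|V_o|\le C\omega$. With $W_A=\prod_{j\in A}W_j$, and with $\phi,\phi'$ evaluated at $\langle b',\mathbf x\rangle$,
$$-\psi_{B,\phi}=\Delta\phi'\sum_{j<l}w_{jl}^2W_{A(j,l)}+\phi\sum_{j\ne l}w_{jl}b_lV_jW_{A(j,l)\setminus\{j\}} .$$

Each product has at most five independent factors, so its conditional $L_2$ norm is at most $C\omega$. The triangle inequality handles the first sum. It also handles the terms of the second sum with $j\in B$, because $\sum_l|w_{jl}b_l|\le1$.

The remaining terms of the second sum add up to
$$W_B\Big[\sum_{j\notin B}\Big(\sum_lw_{jl}b_l\Big)V_j+\sum_{j,l\notin B,\ j\ne l}w_{jl}b_lV_j(W_l-1)\Big].$$
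The bracket is independent of $(x_j)_{j\in B}$. Its first sum has orthogonal terms. In its second sum, terms with different unordered pairs $\{j,l\}$ are orthogonal. Its second moment is therefore at most $C\sum_{j,l}w_{jl}^2\le C$. ∎

**Step 4: separating two candidates.** Let $\delta\le\min(1/5,c_0/2,|I|/2)$ and $R=\overline R_I(\delta)$. This quantity is finite because $p>0$ a.e. on $I$, and Cauchy–Schwarz gives $R\ge|I|^2/4$. Choose $\Omega$ with $|\Omega|\le\delta$ and $\int_{I\setminus\Omega}1/p\le2R$. Define
$$\Psi_\phi=\mathbf 1\{x_o\notin\Omega\}\sum_{i,i'}\pi_b(i)\pi_{b'}(i')\,\psi_{\{o,i,i'\},\phi}.$$
Lemma 5.5 gives
$$\mathbb E\Psi_\phi^2\le CR,\qquad\mathbb E|\psi_{B,\phi}|\le C,\qquad\mathbb E\big[|\psi_{B,\phi}|\mathbf 1\{x_o\in\Omega\}\big]\le C\delta.\tag{6}$$

**Lemma 5.6.** *Let $g:\mathbb R\to[0,1]$ be measurable.*

*(a) If $\|\beta-b\|_2\le\delta$, then $\max_{\phi\in\Phi}|\mathbb E[g(T)\Psi_\phi]|\le C\delta$.*

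*(b) If $\|\beta-b'\|_2\le\delta$ and $|\operatorname{Cov}(g(T),\mathbf 1\{T\le z\})|\ge\lambda/2$ for some $z$, then*
$$\max_{\phi\in\Phi}|\mathbb E[g(T)\Psi_\phi]|\ge c_1\Delta-C(\Delta\delta^{1/4}+\delta).$$

*Proof.* Drop the indicator in $\Psi_\phi$. Also condition $i$ in case (a), or $i'$ in case (b), on being a pivot of $\beta$. By Lemma 5.1 and (6), these changes move the mean by at most $C\delta$. Identity (5) now applies to every term.

In case (a), $\sum_{j<l}(\beta\wedge b)_{jl}^2\le\delta^2$ and $\|\nu_A'\|_1\le C$. Cauchy–Schwarz proves the claim.

In case (b), write $\beta\wedge b=\Delta w+(\beta-b')\wedge b$. Then (3) and (5) give
$$\mathbb E[g(T)\Psi_\phi]=-\Delta\int g(\phi\kappa)'+\mathcal O(\Delta\delta^{1/4}+\delta).$$
Here $\kappa$ is the average of the densities $\kappa_{\{o,i,i',j,l\}}$ over $i$, $i'$ and the pair $(j,l)$, which has weight $w_{jl}^2$.

We check the hypotheses of Lemma 5.4. The bounds in the first one are preserved by averaging. For the second, let
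$$Q=\{t:6\eta\le\mathbb P(T\le t)\le1-6\eta\}.$$
Since $|\beta_o|\ge\|\beta\|_\infty-2\delta$, Lemma 5.3 shows that every component of $\kappa$ is at least $c_0$ on $Q$. Moreover, $\kappa$ is within total variation distance $5\eta$ of the law of $T$. Hence $\int_Q\kappa\ge1-17\eta\ge1-\lambda/8$. For the third, the covariance changes by at most $15\eta\le\lambda/4$. Lemma 5.4 now proves (b). ∎

Take $\delta=c\varepsilon$ with $c\le1/2$ small enough. For all $\Delta\ge\varepsilon/2$, the bound in (a) is then at most $c_1\Delta/4$, and the bound in (b) is at least $3c_1\Delta/4$.

**Step 5: the estimator.** Reserve $m_0=\lceil4\lambda^{-1}\log(2/\alpha)\rceil\le m/2$ responses as thresholds. Choose $s_*,z$ for which the covariance in (2) has modulus at least $3\lambda/4$. In particular, $\mathbb P(y\le s_*)\ge3\lambda/4$.

By the quantile representation, a reserved response $s$ satisfies both $s\le s_*$ and $\mathbb P(s<y\le s_*\mid s)\le\lambda/4$ with probability at least $\lambda/4$. For such $s$, the function $g_s(t)=\mathbb P(f(t,\xi)\le s)$ meets the covariance condition of Lemma 5.6(b). So with probability at least $1-\alpha/2$, some reserved threshold meets it. Condition on thresholds for which this holds.

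Next choose a $\delta$-net $\mathcal N$ of the unit vectors in the range of $G$, consisting of unit vectors. We require that every $\operatorname{dist}$-ball of radius $t\varepsilon$, with $t\ge1$, contain at most $(2t)^{CH}$ net points. Such a net exists in each case:

- For Lipschitz $G$, a maximal $\delta$-separated set has at most $(1+2Lr/\delta)^k$ points in total.
- In a subspace of dimension at most $k$, a maximal $\delta$-separated set of unit vectors has at most $2(1+3t\varepsilon/\delta)^k$ points in such a ball.
- In a ReLU network, each layer cuts each linear region into at most $(d+1)^k$ pieces. The range thus lies in at most $(2d)^{kn}$ subspaces of dimension at most $k$, as in Bora et al. (2017). Take the union of their nets.

Each pair of net points with $\Delta\ge\varepsilon/2$ plays one match, in a fixed order $(b,b')$. For every threshold $s$ and every $\phi\in\Phi$, use the remaining data to estimate
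$$\mathbb E[\mathbf 1\{y\le s\}\Psi_\phi]=\mathbb E[g_s(T)\Psi_\phi]$$
by the median of block means, with block size $\lceil CR/\Delta^2\rceil$. By (6) and the inequalities of Chebyshev and Hoeffding, each estimate has error below $c_1\Delta/4$ except with probability $2\exp(-cm\Delta^2/R)$.

Declare $b'$ the winner if some estimate exceeds $c_1\Delta/2$ in modulus, and $b$ the winner otherwise. Output any undefeated point, or an arbitrary point if there is none.

Let $b^*\in\mathcal N$ satisfy $\|b^*-\beta\|_2\le\delta$. By Lemma 5.6, $b^*$ wins every match in which the estimates are accurate, whichever role it plays. Group its opponents by $\Delta\in[2^{j-1}\varepsilon,2^j\varepsilon)$. The probability that it loses a match is at most
$$2m_0|\Phi|\sum_{j\ge0}2^{C(j+1)H}\exp(-c\,4^jm\varepsilon^2/R),$$
which is at most $\alpha/2$ at the stated sample size.

If $b^*$ wins all its matches, every undefeated point lies within $\varepsilon/2$ of it. Hence $\operatorname{dist}(\hat\beta,\beta)\le\varepsilon/2+\delta\le\varepsilon$. ∎

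### 5.2. Proof of Theorem 4.1

Let $h=3\varepsilon\le1/2$, and fix any $0<R<\underline R_I(h)$.

**The link.** For large $K$, the function $\zeta=\mathbf 1_I\min(1/p_h,K)$ satisfies $\int\zeta>R$ and $\int\zeta^2p_h\le\int\zeta$. Approximate $\zeta$ boundedly and a.e. by nonnegative functions in $C_c^\infty((u,v))$, then normalize and integrate. This gives a smooth nondecreasing $g$, equal to $0$ on $(-\infty,u]$ and to $1$ on $[v,\infty)$, with $\int g'^2p_h\le1/R$. For independent $x_0,x_j\sim p$, Cauchy–Schwarz gives
$$\mathbb E\big(g(x_0+hx_j)-g(x_0)\big)^2\le h^2\,\mathbb E\big[x_j^2\,g'(x_0+hUx_j)^2\big]=h^2\int g'^2p_h\le\frac{h^2}R.\tag{7}$$

In $\mathbb R^{N+1}$, put $\beta_0=e_0$ and $\beta_j=(e_0+he_j)/\sqrt{1+h^2}$ for $1\le j\le N$. Their pairwise distances are at least $h/\sqrt{1+h^2}>2\varepsilon$. Let $T_0=x_0$ and $T_j=x_0+hx_j$. Let $P_j$ be the law of one observation with $y=g(T_j)+\xi$ and $\xi\sim N(0,1)$. This is a model (1) with direction $\beta_j$, and (7) gives
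$$\mathrm{KL}(P_j\|P_0)\le h^2/(2R).$$

Let $\Gamma$ be the standard normal distribution function. Under $P_j$,
$$\operatorname{Cov}(\mathbf 1\{y\le\tfrac12\},\mathbf 1\{T_j\le u\})=\mathbb P(T_j\le u)\,\mathbb E\big[\Gamma(\tfrac12)-\Gamma(\tfrac12-g(T_j))\big].$$
This is at least $0.38\,\mathbb P(T_j\le u)\,\mathbb P(T_j\ge v)$, which tends to $0.38F(u)(1-F(v))$ as $h\to0$. So Assumption 2.1 holds for $\varepsilon\le\varepsilon_0(p,I)$.

**The plane.** Take $N=1$. A successful estimator forces $\mathrm{TV}(P_1^{\otimes m},P_0^{\otimes m})\ge1/2$. Pinsker's inequality gives $m\ge R/h^2$.

**The generator.** Choose $N\ge(Lr/2h)^k\ge16$ points $\theta_j\in\mathcal B^k(r)$ at mutual distances at least $2h/L$. Set
$$G_0(\theta)=e_0+\sum_{j=1}^N(h-L\|\theta-\theta_j\|_2)_+\,e_j,\qquad G=G_0/\|G_0\|_2 .$$
The bumps are positive on disjoint open balls, so $G_0$ is $L$-Lipschitz. Normalization is 1-Lipschitz outside the open unit ball, so $G$ is $L$-Lipschitz too. Also $G(\theta_j)=\beta_j$.

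Fano's inequality gives
$$\frac34\le\frac{mh^2/(2R)+\log2}{\log N}.$$
Hence $m\ge Rh^{-2}\log N$, and $\log N\ge\frac k2\log(Lr/\varepsilon)$. Letting $R\uparrow\underline R_I(h)$ proves both bounds.

**The limit.** By dominated convergence,
$$\|p_h-p\|_1\le\mathbb E\big[X^2\|p(\cdot-hUX)-p\|_1\big]\to0 .$$
Fatou's lemma along a.e. convergent subsequences gives $\liminf_{h\to0}\int_I1/p_h\ge\int_I1/p$. ∎

For Remark 4.2, $p$ is continuous and positive by Proposition 2.1. The models $P_1,\dots,P_N$ share one value of $\mathbb Ef'$. Since $\mathbb P(|hx_j|\le1)\ge3/4$, this value is at least $\frac34\min_{[u-1,v+1]}p$. Dividing $y$ by it keeps each moment uniformly bounded and makes $\mathbb Ef'=1$. The requirement of Wei et al. that $(\mathbb Ef')\beta$ lie in the range of $G$ then holds as well.

### 5.3. Proofs of Theorems 4.2 and 4.3

Statement 1 of Theorem 4.2 says that $\mathcal Z=\emptyset$, so Theorem 3.1 gives statements 2 and 3. If statement 1 fails, some compact interval $I\subset J$ has $\int_I1/p=\infty$. Then $\underline R_I(3\varepsilon)\to\infty$, and Theorem 4.1 rules out statements 2 and 3. ∎

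For Theorem 4.3, we have $\mathcal Z\subset\{t_0\}$. Removing an interval of length $\delta$ centered at $t_0$ gives, for small $\delta$,
$$\overline R_I(\delta)\le C\int_\delta^1t^{-a}\,dt .$$
Conversely, boundedness gives $p(t)\le C|t-t_0|^a$ on all of $\mathbb R$. The moment assumption then yields $p_h(t)\le C(|t-t_0|+h)^a$. For a fixed interval $I'\subset J$ around $t_0$ and small $h$, it follows that
$$\underline R_{I'}(h)\ge c\int_h^1t^{-a}\,dt .$$
Insert these estimates into Theorems 3.1 and 4.1. ∎

### 5.4. Proof of Proposition 2.1

Suppose $p(t_0)=0$, and let $W(t)=\int_{t_0}^tp$ for $t\ge t_0$. Subgaussianity of the score and Jensen's inequality give
$$W'(t)\le\int_{t_0}^t|p'|\le CW(t)\sqrt{\log(2/W(t))}.$$
Osgood's lemma forces $W\equiv0$. The same argument applies to the left of $t_0$, which contradicts $\int p=1$.

Let $\mathcal I$ be the Fisher information of $p$, and let $p_T$ be the density of $T$. Integration by parts gives $\mathbb E[g(T)\langle S,\beta\rangle]=-\int gp_T'$ for bounded $g$. Hence $\|p_T'\|_1\le\sqrt{\mathcal I}$ and $\int_{|t|>N}|p_T'|\le\sqrt{\mathcal I}/N$.

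The functions $p_T'$ are equicontinuous under translation in $L_1$, uniformly in $d$ and $\beta$. If $\|\beta\|_\infty\ge1/2$, this holds because $p_T'$ is a boundedly rescaled copy of $p'$ convolved with a probability measure. Otherwise split $\beta$ into two disjointly supported parts of norm at least $1/2$. Differentiating each convolution factor once gives $\|p_T''\|_1\le4\mathcal I$. By the Kolmogorov–Riesz theorem, the family $\{p_T\}$ is relatively compact in $W^{1,1}$.

Let $\tilde y$ be $y$ clipped to $[-\tau,\tau]$, and put $g(t)=\mathbb E[\tilde y\mid T=t]$. Since $\|y-\tilde y\|_{L_2}\le\sigma^2/\tau$, a fixed $\tau$ ensures $|\int gp_T'|\ge\lambda_0/2$. Integrating (2) over $s\in[-\tau,\tau]$ gives $|\operatorname{Cov}(g(T),\mathbf 1\{T\le z\})|\le2\tau\rho$ for all $z$.

Suppose $\rho\to0$ along a sequence of such models. Pass to limits $p_T\to\kappa$ in $W^{1,1}$ and $g\to g_\infty$ weak-\*. The limiting covariances all vanish, so $g_\infty$ is a.e. constant on $\{\kappa>0\}$. Since $\kappa'=0$ a.e. on $\{\kappa=0\}$, we obtain $\int g_\infty\kappa'=0$. This contradicts the lower bound $\lambda_0/2$. ∎

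## 6. Conclusions

For known i.i.d. measurement densities of finite variance, and links with a fixed amount of dependence, the sample bound of Wei, Yang and Wang extends exactly to the densities whose reciprocal is locally integrable on $J$. On this class it is optimal in the worst case over Lipschitz generators. Beyond this class, even analytic densities can force arbitrarily large polynomial losses. We do not treat unknown densities, infinite variance, or efficient computation.
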